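# The Price of the Horizon in Gaussian Process Tree Search: Matching Lower and Upper Bounds for Discounted Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorard and Shawe-Taylor model open-loop planning by a $B$-ary tree with independent Gaussian rewards discounted by $\gamma$. We determine the best Bayesian regret that any algorithm can achieve in this model. Let $\nu=\log B/\log(1/\gamma)$, which is proportional to the effective horizon. We give formulas for the optimal cumulative and simple regrets that hold for every number of plays $T$, up to a factor polynomial in $\nu$ and independent of $T$. For large $T$ they read

$$\sqrt T\,e^{(\frac34\log 2-\frac12)\nu+\frac\alpha2\nu^{1/3}}\qquad\text{and}\qquad \frac1{\sqrt T}\,e^{(\frac54\log\frac32-\frac12)\nu+\frac\alpha2\nu^{1/3}},$$

where $-\alpha$ is the largest zero of the Airy function.

The exponent of $T$ in the regret can therefore be brought to $1/2$ for every discount factor, and no further, but the constant is necessarily exponential in the horizon. Deriving a simple regret bound from a cumulative one loses another exponential factor. The lower bounds are matched by a beam search.

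## 1. Introduction

We first recall the planning problem and review what is known about it, from the bandit side and from the side of random trees. We then state our results and the idea behind them.

### 1.1 Context

#### 1.1.1 Planning with a Gaussian Process prior

**Model.** We use the prior of Dorard and Shawe-Taylor (2010, sec. 5.2). Nodes are finite words over $\{1,\dots,B\}$ and paths are infinite words. Each node $u$ other than the root carries an independent standard Gaussian reward $\xi_u$. Writing $u|j$ for the prefix of length $j$, we set

$$S_u=\sum_{j=1}^{|u|}\gamma^{j-1}\xi_{u|j},\qquad f(x)=\sum_{j\ge1}\gamma^{j-1}\xi_{x|j},\qquad f^*=\max_x f(x).$$

An algorithm plays paths $x_1,\dots,x_T$ adaptively. It observes each $f(x_i)$ with independent Gaussian noise of variance $\sigma^2>0$, and then recommends a path $\hat x$.

**Measure of performance.** The optimal cumulative and simple regrets are

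$$R_T^*=\inf\ \mathbb E\sum_{i=1}^T\big(f^*-f(x_i)\big),\qquad r_T^*=\inf\ \mathbb E\big[f^*-f(\hat x)\big].$$

The infima range over all randomised algorithms that know $B,\gamma,\sigma$ and $T$. The expectations include the prior.

#### 1.1.2 Known regret bounds

**Planning.** For bounded worst-case rewards, observed step by step, the minimax simple regret is $T^{-1/\max(\nu,2)}$ up to logarithms (Bubeck and Munos, 2010). Leurent and Maillard (2019) and Bartlett et al. (2019) give refinements in terms of a near-optimal branching factor of the instance. For the Gaussian prior, Dorard and Shawe-Taylor use the information gain analysis of Srinivas et al. (2010), and state a cumulative regret $\tilde O(T^{1-1/\nu})$ for their algorithm GPTS when $\nu>1$. Greshler et al. (2024) bound the Bayesian regret of Thompson sampling on finite trees, with a bound that grows with the size of the tree.

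**Other Gaussian priors.** Square-root regret, up to logarithms, is known for smooth priors (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026) and for Brownian motion (Wang et al., 2022). These analyses exploit the fact that few points are near-optimal, as Grill et al. (2018) did without noise. The kernel is held fixed and its influence is left in the constants. In planning, that influence is the dependence on the horizon.

#### 1.1.3 Search in random trees

With exact observations and no discount, Pemantle (2009) bounds from below the cost of finding a near-optimal path. Addario-Berry and Maillard (2020) find the threshold between linear and exponential cost when the variance depends on the depth. Legrand and Maillard (2024) compute, to second order, the value reached by beam search of subexponential width in that model.

The Airy zero is known to govern the maximum of branching processes with decreasing variance (Mallein, 2015; Maillard and Zeitouni, 2016), and it enters our bounds for the same reason. The recursion satisfied by the law of $f^*$ goes back to Athreya (1985). To our knowledge, no earlier work determines how the optimal regret depends on the horizon.

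### 1.2 A rank-based approach

**Assumptions.** We fix $B\ge2$ and $\sigma>0$, and write $\gamma=B^{-1/\nu}$. Unless stated otherwise, $\nu$ is larger than a constant, and all constants depend only on $B$ and $\sigma$. We write $X\lesssim Y$ when $X\le\nu^CY$, and $X\approx Y$ when also $Y\lesssim X$. These relations hide no dependence on $T$.

**Main results.** Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function, and define

$$\Lambda(q)=\Big(1+\frac q2\Big)\log(1+q)-q,\qquad \mu_q=\exp\big(\nu\Lambda(q)+q\alpha\nu^{1/3}\big).$$

**Theorem 1.** *Uniformly in $T\ge1$,*

$$\boxed{\;R_T^*\approx\min_{0\le q\le1}(T\mu_q)^{\frac1{1+q}},\qquad r_T^*\approx\min_{0\le q\le1/2}\mu_q\,T^{-q}.\;}$$

**Theorem 2.** *For every fixed $\gamma\in(0,1)$, we have $R_T^*=\Theta(\sqrt T)$ and $r_T^*=\Theta(1/\sqrt T)$.*

The lower bounds in both theorems still hold if the algorithm may choose a depth $D$ at each play and observe a noisy $S_{x|D}$ in place of a noisy $f(x)$. Theorem 1 describes the whole learning curve:

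- For $\log T\le\alpha\nu^{1/3}$, the regret per play is within a polynomial factor of that of a blind choice.
- For $\log T=\alpha\nu^{1/3}+x$ with $0\le x=o(\nu)$, we have $\log r_T^*=-(\frac43+o(1))\,x^{3/2}/\sqrt\nu+O(\log\nu)$.
- For $T\ge e^{\nu/6}$, we have $R_T^*\approx\sqrt{T\mu_1}$ and $r_T^*\approx\mu_{1/2}/\sqrt T$. These are the formulas of the abstract.

**Method.** Sort the nodes at some depth by their partial sums, and consider the rank of the one on the optimal path. This rank acts as a random number of arms, and $\mu_q$ plays the role of its $q$-th moment. Measuring search effort by moments of a rank is an idea from sequential decoding (Arikan, 1996). Here the moments are governed by rare trees in which the optimal path falls far behind the leaders. We control these trees through a linear recursion that can be compared with Hermite polynomials of degree close to $\nu$.

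### 1.3 Outline of this paper

Section 2 sets the notations and describes the algorithm. Section 3 analyses the recursion. Section 4 turns this analysis into upper and lower bounds on the regret. Section 5 compares them with the bounds stated for GPTS.

## 2. The algorithm

In this section we introduce the quantities attached to sub-trees, list the standard results that we use, and describe the beam search.

### 2.1 Basic notations

Let $s^2=1/(1-\gamma^2)$ be the variance of $f(x)$, so that $s^2\sim\nu/(2\log B)$. For a node $u$ at depth $k$, define

$$V_u=\gamma^{-k}\Big(\max_{x\text{ through }u}f(x)-S_u\Big),\qquad O_u=\gamma^{-k}\sup_{v\text{ below }u}|S_v-S_u|.$$

The pair $(V_u,O_u)$ depends only on the rewards strictly below $u$. It has the law of the pair $(V,O)$ at the root, and $|V|\le O$. We write $f^*_{-u}$ for the best value of a path that avoids $u$. Almost surely, a unique node $u_k^*$ at depth $k$ lies on an optimal path. Finally, $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

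### 2.2 Theoretical background

**Concentration.** We have $O\le\sum_j\gamma^{j-1}\max_{|v|=j}|\xi_v|$, and this series has mean at most $C\sum_j\gamma^{j-1}\sqrt j\lesssim1$. In particular $f$ is almost surely continuous. Since $O$ is a supremum of centred Gaussians of variance at most $s^2$, Gaussian concentration gives $\operatorname{Var}O\le s^2$ and, for fixed $c>0$,

$$\log\mathbb Ee^{cO}\le c\,\mathbb EO+c^2s^2/2\lesssim1.\tag{1}$$

**Two inequalities.** Harris's inequality states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. See Boucheron et al. (2013) for these and for concentration.

**Hermite polynomials.** The monic Hermite polynomials $H_d$ for the weight $e^{-z^2/2}$ have real, simple, interlacing zeros. They satisfy $H_d''-zH_d'+dH_d=0$ and $H_{d+1}=zH_d-H_d'$. The largest zero is (Olver et al., 2010, secs. 12.11 and 18.16)

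$$z_d=2\sqrt d-\alpha d^{-1/6}+O(d^{-1/2}).\tag{2}$$

### 2.3 Description of the beam search

**Scores.** Let $B^l$ be the smallest power of $B$ that is at least $s^2+\sigma^2\gamma^{-2k}$. To *test* a node $u$ at depth $k\ge1$, we play once each path $uv111\ldots$ with $|v|=l$. This takes $B^l\lesssim\gamma^{-2k}$ plays. The *score* $\hat S_u$ is the average of the observations, and we write

$$\hat S_u=S_u+\gamma^kZ_u.$$

The error $Z_u$ is a linear combination, with nonnegative coefficients, of the noise of this test and of rewards strictly below $u$. It is a centred Gaussian with variance at most $\sum_{j\ge1}B^{-j}+B^{-l}(s^2+\sigma^2\gamma^{-2k})\le2$.

No node is tested twice. We may therefore draw all the noise in advance, so that every node has a score. At the root we set $Z=0$.

**Pseudo-code.** The parameters are a depth $K\ge0$ and a number $A>1$. For $0\le k\le K$ and $j=K-k$, put

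$$\delta_k=\frac{\gamma^j}{(j+1)^3},\qquad\Delta_k=A(j+1),\qquad N_k=\Big\lfloor\min_{0<q\le1}(A\mu_q/\delta_k)^{1/q}\Big\rfloor.$$

> **Algorithm 1.** Let $\mathcal B_0$ contain only the root. For $k=1,\dots,K$:
> 1. Test every child of every node of $\mathcal B_{k-1}$.
> 2. Discard the children whose score is more than $2\gamma^k\Delta_k$ below the best.
> 3. Let $\mathcal B_k$ consist of the $N_k$ best remaining children, or all of them if there are fewer.
>
> Recommend any path $\hat x$ through $\mathcal B_K$, and play it in all remaining rounds.

## 3. Eigenfunctions of the tree recursion

We need to know how many nodes lie within a given distance of the optimum, and how likely a sub-tree is to make up that distance. The same operator governs both quantities.

### 3.1 Recursive representation

Let $W=\xi+\gamma V$, where $\xi$ is an independent standard Gaussian. Let $p$ be the density of $W$, and let $\chi(y)=\mathbb P(W\le y)^{B-1}$. The value $V$ is the maximum of $B$ independent copies of $W$, so its density is $B\chi p$. Define

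$$Qg(y)=\mathbb Eg(\xi+\gamma y),\qquad\mathcal Lg=B\,Q(\chi g).$$

Both operators preserve nonnegative nondecreasing functions. For such functions,

$$\mathbb E\,\mathcal Lg(V)=\mathbb Eg(V),\qquad\mathbb E\,Qg(V)=\mathbb Eg(W)\le\mathbb Eg(V).\tag{3}$$

**Counting nodes.** Let $n_0=1$, and for $k\ge1$ let

$$n_k(y)=\sum_{|u|=k}\mathbb P\big(S_u+\gamma^ky>f^*_{-u}\big).$$

This is the expected number of nodes that would be optimal if their sub-tree had value $y$. Put $Y_k=y$ and $Y_{j-1}=\xi_{u|j}+\gamma Y_j$. The event above says that, for every $j<k$, the number $Y_j$ exceeds the $B-1$ independent copies of $W$ supplied by the siblings of $u|(j+1)$. Hence

$$n_k(y)=B^k\,\mathbb E\prod_{j=0}^{k-1}\chi(Y_j)=\mathcal L^k1(y).\tag{4}$$

**The density.** Put

$$m=s\big(2\sqrt\nu-\alpha\nu^{-1/6}\big),\qquad w(y)=p(y)\,e^{(y^2-m^2)/2s^2}.$$

With $\phi$ the standard Gaussian density, we have $p(y)=\int\phi(y-\gamma z)B\chi(z)p(z)\,dz$. The function $\phi(y-\gamma z)e^{-z^2/2s^2}$ is symmetric in $(y,z)$. It follows that $w=\mathcal Lw$.

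### 3.2 Hermite eigenfunctions

The function $H_d(\cdot/s)$ is an eigenfunction of $BQ$ with eigenvalue $B\gamma^d=\gamma^{d-\nu}$. We therefore look at degrees with $|d-\nu|\le3$. Let $m_d=sz_d$ and $\theta_d=z_d/2s$. By (2), $m_d=m+O(1)$ and $\theta_d\to\sqrt{2\log B}>1$ as $\nu\to\infty$. Define

$$P_d(y)=\frac{sH_d(y/s)}{H_d'(z_d)}\ \text{ for }y\ge m_d,\qquad P_d(y)=0\ \text{ otherwise}.$$

We parametrise $y\ge2s\sqrt\nu$ by $y=2s\sqrt\nu\cosh(t/2)$ with $t\ge0$, and we set $t=0$ for smaller $y$. Put

$$a(t)=\tfrac12(t-1+e^{-t}),\qquad b(t)=\sinh t-t,\qquad\Gamma(t)=e^{\alpha\nu^{1/3}+\nu a(t)}.$$

We show that

$$xe^{\theta_dx-C\nu^{-2/3}x^2}\le P_d(m_d+x)\le xe^{\theta_dx}\qquad(x\ge0),\tag{5}$$

$$\gamma^dP_d(y)\le QP_d(y)\le\gamma^dP_d(y)+C\qquad(y\ge m_d),\tag{6}$$

$$\boxed{\log P_d(y)=\frac{y^2-m^2}{4s^2}-\frac\nu2\,b(t)+O(\log y)\qquad(y\ge m_d+1).}\tag{7}$$

We have $m^2/4s^2=\nu-\alpha\nu^{1/3}+O(1)$ and $\sinh^2(t/2)=a(t)+b(t)/2$. So (7) implies

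$$\log P_d(y)\le\log\Gamma(t)+O(\log y),\quad\text{with equality when }y\ge2s\sqrt\nu.\tag{8}$$

Also $b'(t)/a'(t)=e^t-1$. The maximum of $qa-b$ is thus attained at $e^t=1+q$, where it equals $\Lambda(q)$. In particular $\mu_q\ge1$, and

$$\Gamma(t)^qe^{-\nu b(t)}\le\mu_q,\quad\text{with equality when }e^t=1+q.\tag{9}$$

#### 3.2.1 Proof

**Near the zero.** Let $\zeta$ range over the zeros of $H_d$ other than $z_d$. Then

$$P_d(m_d+x)=x\prod_\zeta\Big(1+\frac{x}{s(z_d-\zeta)}\Big).\tag{10}$$

Evaluating the differential equation and its derivative at $z_d$ gives the classical identities

$$\sum_\zeta\frac1{z_d-\zeta}=\frac{z_d}2,\qquad\sum_\zeta\frac1{(z_d-\zeta)^2}=\frac{4d-4-z_d^2}{12}.$$

The second sum is $O(\nu^{1/3})$ by (2). Now (5) follows from $v-v^2/2\le\log(1+v)\le v$ for $v\ge0$.

**Truncation.** Let $X$ be the Ornstein–Uhlenbeck process with stationary variance $s^2$ whose transition operator at time 1 is $Q$. Start it at $y\ge m_d$, and let $\tau_0$ be its hitting time of $m_d$. The martingale $\gamma^{-dv}H_d(X_v/s)$, $v\ge0$, vanishes at $\tau_0$. Therefore

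$$\gamma^dP_d(y)=\mathbb E[P_d(X_1);\tau_0>1].$$

The rest of $QP_d(y)$ is $\mathbb E[P_d(X_1);\tau_0\le1]\ge0$. By the strong Markov property, and because $m_d>0$, it is at most $\mathbb EP_d(m_d+|\xi|)\le\mathbb E|\xi|e^{\theta_d|\xi|}\le C$. This proves (6).

**Away from the zero.** Let $\kappa=d+\frac12$, $z_*=2\sqrt\kappa$ and $z=y/s$. Define

$$I_\kappa(z)=\int_0^z\sqrt{(v^2/4-\kappa)_+}\,dv.$$

Direct integration gives $I_\nu(z)=\nu b(t)/2$. For $z\ge2\sqrt\kappa$ we have $|\partial_\kappa I_\kappa(z)|=\operatorname{arccosh}(z/2\sqrt\kappa)$, so $I_\kappa(z)-I_\nu(z)=O(\log y)$. It is enough to prove (7) with $I_\kappa(z)$ in place of $\nu b(t)/2$.

If $z\le z_*$, then $I_\kappa(z)=0$ and $x=y-m_d=O(\nu^{1/3})$. In this range $(y^2-m^2)/4s^2=\theta_dx+O(1)$, and (5) gives the claim.

If $z\ge z_*$, let $\psi=e^{-z^2/4}H_d$ and $U=z^2/4-\kappa\ge0$, so that $\psi''=U\psi$. Consider

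$$g=-\frac{\psi'}\psi=\frac z2-\frac1{z-z_d}-\sum_\zeta\frac1{z-\zeta}.$$

It satisfies $g'\ge\frac12$ and $g^2=U+g'$. So $g$ does not vanish on $[z_*,\infty)$. As it is positive at infinity, $\sqrt{U+1/2}\le g\le z/2$ on this interval. Consequently

$$0\le g-\sqrt U=\frac{g'}{g+\sqrt U}\le\frac{g'}g.$$

Integrating gives $\log\psi(z)=\log\psi(z_*)-I_\kappa(z)+O(\log z)$. Together with the case $z=z_*$, this proves (7). ∎

#### 3.2.2 Two comparison functions

Let $d_+=\lceil\nu\rceil+2$ and $d_-=\lfloor\nu\rfloor-2$. Define

$$h=1+P_{d_+},\qquad\underline h=P_{d_-}.$$

By (6), $BQh\le\gamma^2P_{d_+}+C$ on $[m_{d_+},\infty)$. By (5), we can choose $y_1=m+O(\log\nu)$, with $y_1\ge m_{d_+}+1$, so that $\gamma(1-\gamma)P_{d_+}(y_1)$ exceeds this constant and 1. Then

$$BQh\le\gamma h\ \text{ on }[y_1,\infty),\qquad BQ\underline h\ge\gamma^{-2}\underline h\ \text{ on }\mathbb R,\tag{11}$$

and $h(y_1)\lesssim1$. Formula (10) gives $h'\le(e^{\theta_{d_+}}+\theta_{d_+})h$, and

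$$h(0)=1,\qquad h(y+x)\le e^{Cx_+}h(y),\qquad h(y)\le(Cy)^{d_+}\ \text{ for }y\ge1.\tag{12}$$

Each ratio $H_{d+1}/H_d=z-H_d'/H_d$ is positive and increasing beyond $z_{d+1}$. Hence $P_{d_-}/P_{d_+}$ decreases on $[m_{d_+}+1,\infty)$. With (5) and (7), this gives a constant $C_0$ such that

$$\underline h\le C_0h\ \text{ on }\mathbb R,\qquad h\lesssim\underline h\ \text{ on }[y_1,4s\sqrt\nu].\tag{13}$$

### 3.3 Upper estimates

Let $g$ be any function obtained from the constant 1 by applying $\mathcal L$ and $Q$ any number of times, in any order. In particular, $g$ may be $n_k$. We show that, for some $M\lesssim1$ and all $q\in[0,1]$,

$$\boxed{g\le Mh,\qquad w\lesssim h,\qquad\mathbb E\big[(1+V_+)\,h(V)^{1+q}\big]\lesssim\mu_q.}\tag{14}$$

**Preliminary result: the location of $V$.** By (11), $\mathcal L\underline h\ge\chi(m_{d_-})\gamma^{-2}\underline h$. Since $0<\mathbb E\underline h(V)<\infty$, identity (3) forces $\chi(m_{d_-})\le\gamma^2$. Thus

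$$\mathbb P(V>m_{d_-})\ge1-\gamma^2.\tag{15}$$

Moreover,

$$\mathbb P(V>y+1)\ge\mathbb P(V>y)\,\mathbb P\big(\xi\ge1+(1-\gamma)y\big),$$

and the last factor is bounded below by a constant for $y\le y_1$. Applying this $O(\log\nu)$ times gives $M:=1/\mathbb P(V>y_1)\lesssim1$.

**Proof of the first bound.** Each $g$ is nondecreasing, and $\mathbb Eg(V)\le1$ by (3). So $g\le M\le Mh$ on $(-\infty,y_1]$. On $[y_1,\infty)$ we use induction. If $g\le Mh$ everywhere, then $\mathcal Lg$ and $Qg$ are at most $MBQh\le Mh$ on this half-line.

**Proof of the second bound.** Let $W_0$ be a centred Gaussian of variance $s^2$. Let $W_{j+1}$ be $\xi$ plus $\gamma$ times the maximum of $B$ independent copies of $W_j$. This amounts to optimising over the first $j$ choices only, so $W_j\to W$ in law by continuity of $f$. The densities converge pointwise and are at most 1, because of the convolution with $\phi$.

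Define $w_j$ and $\chi_j$ from $W_j$ as in Section 3.1. Then $w_0$ is constant and $w_{j+1}=BQ(\chi_jw_j)$. Hence every $w_j$ is nondecreasing, and so is $w$. Also

$$w_j(y_1)\le M':=e^{(y_1^2-m^2)/2s^2}\lesssim1.$$

The previous induction gives $w_j\le M'h$, and we let $j\to\infty$.

**Proof of the third bound.** The event $V\le y_1$ contributes $\lesssim1$. For $y\ge y_1$, we have $h\le2P_{d_+}$, and the density of $V$ is $\lesssim h(y)e^{-(y^2-m^2)/2s^2}$. By (7) and (8), the remaining contribution is

$$\lesssim\int_{y_1}^\infty y^C\,\Gamma(t)^qe^{-\nu b(t)}\,dy.$$

Where $t\le3$, we have $y=O(\nu)$ and we apply (9). Where $t\ge3$, we have $a(t)-b(t)\le-t$ and $y\le C\nu e^{t/2}$. That part of the integral is $\lesssim e^{q\alpha\nu^{1/3}}\le\mu_q$. ∎

### 3.4 Lower estimates

There is $k_0=O(\nu\log\nu)$ such that, for $k\ge k_0$, $t\in[0,1]$ and $y=2s\sqrt\nu\cosh(t/2)$,

$$\boxed{n_k(y)\gtrsim\Gamma(t),\qquad\mathbb P(V>y+1)\gtrsim\frac{e^{-\nu b(t)}}{\Gamma(t)}.}\tag{16}$$

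We first bound $w$ and $n_k$ from below at one point near $m$, and then propagate these bounds.

**One point, for $w$.** We have $m/s^2-\theta_{d_+}\to\sqrt{2\log B}>1$. So (5) and (14) give $p(m+x)\lesssim e^{-x}$ for $x\ge0$. Choose $y_2=m+O(\log\nu)$, with $y_2\ge y_1$, such that $\mathbb P(V>y_2)\le(1-\gamma)/2$. Then $\chi\ge\gamma$ on $[y_2,\infty)$.

By (15), $V$ lies in $[m_{d_-},y_2]$ with probability at least $(1-\gamma)/2$. At some point of this interval we therefore have $p\gtrsim1$, and hence $w\gtrsim1$. By monotonicity, $w(y_2)\gtrsim1$.

**One point, for $n_k$.** The ratio $n_k/w$ is nonincreasing. This holds for $k=0$. Since $w=\mathcal Lw$, the number $(n_{k+1}/w)(y)$ is the mean of $n_k/w$ under the density proportional to

$$z\mapsto e^{\gamma yz}e^{-z^2/2}\chi(z)w(z).$$

This law increases stochastically with $y$, which completes the induction. Splitting according to whether $V\le y_2$, we get

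$$1=\mathbb En_k(V)\le n_k(y_2)\Big(1+\frac{\mathbb Ew(V)}{w(y_2)}\Big).$$

By (14) with $q=0$, $\mathbb Ew(V)\lesssim1$. So $n_k(y_2)\gtrsim1$, uniformly in $k$.

**Propagation.** Let $(g_k)$ be either $(n_k)$ or the constant sequence $(w)$. In both cases $g_{k+1}=\mathcal Lg_k$, and $g_k(y_2)\ge\delta$ for some $\delta\gtrsim1$. By (5), choose $y_3=m+O(\log\nu)$, with $y_3\ge y_2$, such that

$$(\gamma^{-1}-1)\,\underline h(y_3)\ge B\,\underline h(y_2).$$

Let $\eta=\delta/\underline h(y_3)\gtrsim1$. We claim that

$$g_k\ge\eta\,\big(\underline h-\gamma^kC_0h\big)\quad\text{on }[y_2,\infty).\tag{17}$$

This holds for $k=0$ by (13). It holds on $[y_2,y_3]$ for every $k$, by monotonicity. If it holds for some $k$, then on the whole line

$$\chi g_k\ge\gamma\eta\,\big(\underline h-\underline h(y_2)-\gamma^kC_0h\big),$$

because the right-hand side is negative to the left of $y_2$. We apply $BQ$ and use (11). On $[y_3,\infty)$ this gives

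$$g_{k+1}\ge\eta\,\big(\gamma^{-1}\underline h-B\underline h(y_2)-\gamma^{k+1}C_0h\big)\ge\eta\,\big(\underline h-\gamma^{k+1}C_0h\big),$$

which proves (17).

By (13), there is $k_0=O(\nu\log\nu)$ such that $g_k\gtrsim\underline h$ on $[y_2,4s\sqrt\nu]$ for $k\ge k_0$. This interval contains our $y$, since $2s\sqrt\nu-m$ is of order $\nu^{1/3}$. The first part of (16) now follows from (8). The second follows from (7), (8) and

$$\mathbb P(V>y+1)\ge\int_{y+1}^{y+2}p\ \gtrsim\ \underline h(y)\,e^{-(y^2-m^2)/2s^2}.\qquad∎$$

## 4. Regret bounds

Sections 4.1 and 4.2 bound the regret of Algorithm 1. Section 4.3 gives an inequality that holds for every algorithm, and Section 4.4 optimises it to complete the proof of Theorem 1. Section 4.5 proves Theorem 2.

### 4.1 Rank bound

Let $\rho_k$ be the number of nodes at depth $k$ whose score is at least that of $u_k^*$. Uniformly in $k\ge1$ and $q\in[0,1]$,

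$$\boxed{\mathbb E\rho_k^{\,q}\lesssim\mu_q.}\tag{18}$$

**Proof.** Fix $u$ at depth $k$. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $V_u=y$ and $Z_u=z$. The event $E_u=\{u=u_k^*\}$ satisfies

$$B^k\,\mathbb P'(E_u)=n_k(y)\le Mh(y).\tag{19}$$

Let $v\ne u$ be at depth $k$, and let the last common ancestor of $u$ and $v$ be at depth $k-i$. Let $u'$ and $v'$ be its children towards $u$ and $v$. Put $y'=y-z+Z_v$. If $E_u$ holds and $\hat S_v\ge\hat S_u$, then the following three events occur.

1. $S_v+\gamma^kV_v<S_u+\gamma^ky\le S_v+\gamma^ky'$.
2. $S_v+\gamma^ky'$ exceeds the value of every path through $v'$ that avoids $v$.
3. $S_u+\gamma^ky$ exceeds the value of every path that avoids $u$ and all the siblings of $u'$.

Events 2 and 3 do not involve $\xi_{v'}$. Given all other variables, event 1 confines $\xi_{v'}$ to an interval of length $\gamma^i(y'-V_v)_+$. We integrate this variable first, as in the isolation arguments of Beier and Vöcking (2006).

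Given $(V_v,Z_v)$, event 2 has probability $B^{-(i-1)}n_{i-1}(y')$. Event 3 is independent of event 2 and of $(V_v,Z_v)$. Its probability is obtained by deleting the factor $\chi(Y_{k-i})$ from the product in (4), so it equals $B^{-(k-1)}\mathcal L^{i-1}Q\mathcal L^{k-i}1(y)$. By (14),

$$\mathbb P'\big(E_u,\ \hat S_v\ge\hat S_u\big)\le\gamma^iB^{2-k-i}M^2h(y)\;\mathbb E'\big[(y'-V_v)_+\,h(y')\big].$$

By (12), and since $\operatorname{Var}Z_v\le2$ and $\mathbb EV^2\lesssim1$, the last expectation is $\lesssim(1+y_+)h(y)e^{Cz_-}$. There are fewer than $B^i$ nodes $v$ for each $i$, and $\sum_i\gamma^i\lesssim1$. Summing over $v$ and adding (19), we obtain

$$B^k\,\mathbb E'[\rho_k;E_u]\lesssim(1+y_+)\,h(y)^2e^{Cz_-}.$$

Hölder's inequality between this bound and (19) gives

$$B^k\,\mathbb E'[\rho_k^{\,q};E_u]\lesssim(1+y_+)\,h(y)^{1+q}e^{Cz_-}.$$

We now integrate over $(V_u,Z_u)$ and sum over $u$. Both $V_u$ and $Z_u$ are nondecreasing functions of the rewards and the noise, while $e^{Cz_-}$ is nonincreasing in $z$. Harris's inequality and (14) yield

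$$\mathbb E\rho_k^{\,q}\lesssim\mathbb E\big[(1+V_+)h(V)^{1+q}\big]\;\mathbb Ee^{C(Z_u)_-}\lesssim\mu_q.\qquad∎$$

### 4.2 Upper bounds

#### 4.2.1 Failures

Let $\omega_u=O_u+|Z_u|$. For $u$ at depth $k$, every path $x$ through $u$ satisfies $|f(x)-\hat S_u|\le\gamma^k\omega_u$. We call $u$ *relevant* if

$$\hat S_u\ge f^*-3\gamma^k\max(\Delta_k,\omega_u).$$

The node $u_k^*$ is always relevant. We say that level $k\ge1$ *fails* if $\rho_k>N_k$, or if some relevant node at depth $k$ has $\omega_u>\Delta_k$. Level 0 fails if $O>\Delta_0$.

The pair $(Z_u,\omega_u)$ is independent of $(S_u,f^*_{-u})$. By (12) and (14), the expected number of relevant nodes with $\omega_u>\Delta_k$ is therefore at most

$$\mathbb E\big[n_k(Z_u+3\omega_u);\ \omega_u>\Delta_k\big]\le Me^{-\Delta_k}\,\mathbb Ee^{C\omega_u}.$$

We take $A$ to be a large enough power of $\nu$. By (1), this quantity is then at most $\delta_k$, and likewise $\mathbb E[2O;O>\Delta_0]\le\gamma^K$. By (18) and Markov's inequality, $\mathbb P(\rho_k>N_k)\le\delta_k$. So level $k\ge1$ fails with probability at most $2\delta_k$.

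Let $\ell$ be the first level that fails, with $\ell=K+1$ if there is none. For $k<\ell$:

- $u_k^*\in\mathcal B_k$;
- every $u\in\mathcal B_k$ has $\hat S_u\ge f^*-3\gamma^k\Delta_k$;
- every path through $\mathcal B_k$ has regret at most $4\gamma^k\Delta_k$.

This is clear for $k=0$. For $k\ge1$, the node $u_k^*$ is tested, by induction. Its score is at least $f^*-\gamma^k\Delta_k$, and no score at depth $k$ exceeds $f^*+\gamma^k\Delta_k$. As $\rho_k\le N_k$, it survives steps 2 and 3. Step 2 then gives the second statement. The survivors are thus relevant, which gives the third.

Let $\Xi=4\gamma^{\ell-1}\Delta_{\ell-1}$ if $\ell\ge1$, and $\Xi=2O$ if $\ell=0$. Each beam descends from the previous ones. So $\Xi$ bounds the regret of $\hat x$ and of every play made from level $\ell$ onwards. Moreover,

$$\mathbb E\,\Xi\le\gamma^K+4\gamma^K\Delta_K+\sum_{k=1}^K8\delta_k\gamma^{k-1}\Delta_{k-1}\lesssim\gamma^K.\tag{20}$$

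We shall treat the last $J$ levels separately. Take $J=\lceil\nu^3\rceil$. For any fixed $C$ and large $\nu$,

$$\sum_{j>J}\gamma^j\big(CA(j+1)\big)^{d_++1}\le1,\qquad\sum_{j>J}\gamma^jA\mu_1(j+1)^3\le1.\tag{21}$$

Put $A_1=A(J+1)^3$. For $K-k\le J$ and every $q\in(0,1]$,

$$N_k\le\big(A_1\mu_q\gamma^{k-K}\big)^{1/q}.\tag{22}$$

#### 4.2.2 Cumulative regret

When $\ell>k$, testing the children of one node of $\mathcal B_k$ takes $\lesssim\gamma^{-2k}$ plays, each of regret at most $4\gamma^k\Delta_k$. By (20), the regret of the first $T$ plays is

$$\lesssim T\gamma^K+\sum_{k=0}^{K-1}\gamma^{-k}\Delta_k\,\mathbb E\big[|\mathcal B_k|;\ \ell>k\big].\tag{23}$$

The expectation is at most $N_k$. By the second statement above, it is also at most $\mathbb En_k(Z_u+3\Delta_k)\lesssim(C\Delta_k)^{d_+}$.

Fix $q\in(0,1]$ and let $R=(T\mu_q)^{1/(1+q)}$, so that $R\ge\sqrt T$. A fixed path has regret $T\,\mathbb EV\lesssim T$. This settles the case $T<A_1R$, as well as the case $q=0$.

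Otherwise, let $K$ be the largest integer with $\gamma^{-K}\le T/(A_1R)$. Then $T\gamma^K\lesssim R$. For $K-k\le J$, (22) gives $N_k\le R\gamma^{k/q}\le R\gamma^k$, so these terms of (23) sum to $\lesssim R$. By (21), the other terms sum to $\lesssim\gamma^{-K}\le T/R\le R$. Hence

$$\boxed{R_T^*\lesssim(T\mu_q)^{1/(1+q)}\qquad(0\le q\le1).}$$

#### 4.2.3 Simple regret

The total number of plays used by the tests is $\lesssim\sum_{k<K}N_k\gamma^{-2k}$. Fix $q\in(0,\frac12]$, and let $A_2\ge A_1$ be a power of $\nu$ to be chosen. A fixed recommendation settles the case $T^q<A_2\mu_q$, as well as the case $q=0$.

Otherwise, let $K$ be the largest integer with $\gamma^{-K}\le T^q/(A_2\mu_q)$. For $K-k\le J$, (22) and $1/q\ge2$ give $N_k\gamma^{-2k}\le TA_1/A_2$. For $j=K-k>J$, we use $N_k\le A\mu_1\gamma^{-j}(j+1)^3$. By (21), these terms sum to at most $\gamma^{-2K}\le T/A_2$.

The tests thus take $\lesssim T/A_2$ plays, which is at most $T$ for a suitable $A_2$. By (20),

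$$\boxed{r_T^*\lesssim\mu_qT^{-q}\qquad(0\le q\le\tfrac12).}$$

### 4.3 Algorithm-independent bound

This section holds for every $\gamma$, and allows the observation of partial sums. Fix $k\ge1$ and $y\in\mathbb R$. Put

$$n=n_k(y),\qquad F=\mathbb P(V>y+1),\qquad\bar O=\mathbb EO+\mathbb E[O\mid V>y+1].$$

We call $\tau>0$ *admissible* if $\tau\le\sigma^2\gamma^{-2k}/\bar O^2$. For admissible $\tau$,

$$\boxed{r_T^*\ge\tfrac14\gamma^knF\qquad\text{if }n\ge4(1+T/\tau),}\tag{24}$$

$$\boxed{R_T^*\ge\tfrac18\gamma^kn\min(\tau,TF)\qquad\text{if }n\ge8\,\mathbb En_k(V+1)\text{ and }\tau\le T/2.}\tag{25}$$

**Proof.** We adapt the change of measure of Auer et al. (2002) so that it stays within the prior. Fix an algorithm. A node $u$ at depth $k$ is *neglected* if at most $\tau$ plays go through it. For (24), we also require that $\hat x$ avoids it. Let $X$ be the number of nodes at depth $k$ that are not neglected.

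Given $u$, build a second tree by replacing the rewards strictly below $u$ with an independent sample conditioned on $V_u>y+1$. Let $\tilde O_u$ be the new value of $O_u$. Condition on both trees. The mean of an observation differs between them only for plays through $u$, and then by at most $\gamma^k(O_u+\tilde O_u)$.

Stop the algorithm if it is about to exceed $\tau$ plays through $u$. The stopped history determines whether $u$ is neglected. By the chain rule, the KL divergence between its two laws is at most $\tau\gamma^{2k}(O_u+\tilde O_u)^2/2\sigma^2$. By Pinsker's inequality, the two probabilities of neglect differ by at most

$$\frac{\sqrt\tau\,\gamma^k(O_u+\tilde O_u)}{2\sigma}.$$

This has mean at most $\frac12$. The event $D_u=\{S_u+\gamma^ky>f^*_{-u}\}$ is independent of both sub-trees. Therefore

$$\mathbb P\big(D_u,\ u\text{ neglected}\mid V_u>y+1\big)\ge\tfrac12\mathbb P(D_u)-\mathbb P(u\text{ not neglected}).$$

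On $D_u\cap\{V_u>y+1\}$, every path that avoids $u$ has regret more than $\gamma^k$. These events are thus disjoint for different $u$. Let $\pi$ be the probability that one of them occurs with $u$ neglected. Summing over $u$ gives

$$\pi\ge F\,(n/2-\mathbb EX).\tag{26}$$

For (24), we have $X\le1+T/\tau\le n/4$, and the simple regret is at least $\gamma^k\pi$.

For (25), let $R$ be the cumulative regret of the algorithm. If a path through $u$ has regret less than $\gamma^k$, then $S_u+\gamma^k(V_u+1)>f^*_{-u}$. The expected number of such nodes is at most $\mathbb En_k(V+1)\le n/8$. Every other node that is not neglected costs at least $\tau\gamma^k$. So

$$\mathbb EX\le n/8+R/(\tau\gamma^k).$$

Either $R\ge\tau\gamma^kn/8$, or $\mathbb EX\le n/4$. In the second case, (26) gives $R\ge(T-\tau)\gamma^k\pi\ge T\gamma^knF/8$. ∎

### 4.4 Final bound

Take $t\in[0,\log2]$, $y=2s\sqrt\nu\cosh(t/2)$ and $k\ge k_0$. We abbreviate $\Gamma=\Gamma(t)$ and $b=b(t)$, and set $q=e^t-1$. By (9), $\mu_q=\Gamma^qe^{-\nu b}$.

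By (16), $n\ge\underline n:=\nu^{-C}\Gamma$ and $\underline nF\gtrsim e^{-\nu b}$. Since $\Gamma\ge e^{\alpha\nu^{1/3}}$, the number $\underline n$ exceeds both 8 and $8\,\mathbb En_k(V+1)\lesssim1$. Jensen's inequality and (1) give $\mathbb E[O\mid V>y+1]\le\log(\mathbb Ee^O/F)\lesssim1$, so $\bar O\lesssim1$. Note also that $\gamma^{k_0}\gtrsim1$.

**Simple regret.** Take $\tau=8T/\underline n$, and the least $k\ge k_0$ for which it is admissible. Then (24) gives

$$r_T^*\gtrsim e^{-\nu b}\min\big(1,\sqrt{\Gamma/T}\big).$$

We choose $t$ according to $T$.

- If $T\le\Gamma(0)$, take $t=0$. The bound is $1=\mu_0$.
- If $\Gamma(0)<T\le\Gamma(\log\frac32)$, take $t$ with $\Gamma(t)=T$. The bound is $e^{-\nu b}=\mu_qT^{-q}$, with $q\le\frac12$.
- Otherwise take $t=\log\frac32$. The bound is $\mu_{1/2}T^{-1/2}$.

**Cumulative regret.** Take $\tau=\min(T/2,\sigma^2\gamma^{-2k}/\bar O^2)$ in (25). Every $\varepsilon\in(0,1]$ satisfies $\varepsilon\approx\gamma^k$ for some $k\ge k_0$. Hence

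$$R_T^*\gtrsim\min\big(\Gamma/\varepsilon,\ T\varepsilon e^{-\nu b}\big)\qquad(0<\varepsilon\le1).$$

Let $T(t)=\Gamma(t)e^{\nu b(t)}$, which is increasing in $t$.

- If $T\le T(0)$, take $t=0$ and $\varepsilon=1$. The bound is $T=T\mu_0$.
- If $T(0)<T\le T(\log2)$, take $t$ with $T(t)=T$, and $\varepsilon=1$. The bound is $\Gamma=(T\mu_q)^{1/(1+q)}$.
- Otherwise take $t=\log2$ and $\varepsilon=\sqrt{T(\log2)/T}$. The bound is $\sqrt{T\mu_1}$.

In each case the lower bound is one of the upper bounds of Section 4.2. This proves Theorem 1. The last case of both lists applies when $T\ge e^{\nu/6}$, because $a(\log2)+b(\log2)=\frac12(1-\log2)<\frac16$. ∎

### 4.5 Fixed discount factor

Let $\gamma\in(0,1)$ be fixed, and let constants depend on it.

**Upper bounds.** The first inequality of (11), for some finite $y_1$, and the bounds (12) rely only on (6) and (10). They need no asymptotics in $\nu$. Since $V$ is unbounded, $M=1/\mathbb P(V>y_1)$ is finite, and the proof that $g\le Mh$ is unchanged. As $h$ grows polynomially, $\mathbb E[(1+V_+)h(V)^2]$ is finite by (1).

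Section 4.1 therefore gives $\sup_k\mathbb E\rho_k<\infty$. Section 4.2 applies with $A$, $J$ and $A_2$ large constants. The choices $q=1$ and $q=\frac12$ give $R_T^*=O(\sqrt T)$ and $r_T^*=O(1/\sqrt T)$.

**Lower bounds.** For every $y_0$,

$$1=\mathbb En_k(V)\le n_k(y_0)+M\,\mathbb E[h(V);V>y_0].$$

So there is $y_0$ with $n_k(y_0)\ge\frac12$ for all $k$. It follows that $n_{k+i}\ge\frac12\mathcal L^i\mathbf 1_{[y_0,\infty)}$, and the right-hand side tends to $B^i/2$ at infinity. We can thus fix $i\ge1$ and $y$ such that

$$n_k(y)\ge8+8M\,\mathbb Eh(V+1)\qquad\text{for all }k\ge i.$$

Take the least $k\ge i$ for which $T$ is admissible, so that $\gamma^k\ge c/\sqrt T$. Apply (24) with $\tau=T$ and (25) with $\tau=T/2$. This proves Theorem 2. ∎

## 5. Discussion

We now compare these results with the bounds stated for GPTS, and indicate what they leave open.

### 5.1 Open-loop planning with GPTS

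**Long horizons.** When $\gamma>1/\sqrt B$, the rate $T^{1-1/\nu}$ can be replaced by $\sqrt T$. Solving $T^{-1/\nu}=\varepsilon$ asks for $\varepsilon^{-\nu}$ plays. By Theorem 1, for small $\varepsilon$, the number of plays that is necessary and sufficient for simple regret $\varepsilon$ is

$$\approx\ \varepsilon^{-2}\,\Big(\frac{(3/2)^{5/2}}e\Big)^{\nu}\,e^{\alpha\nu^{1/3}}.$$

The horizon leaves the exponent of $\varepsilon$, but no algorithm has a cost polynomial in both the horizon and $1/\varepsilon$.

**Short horizons.** When $1/B<\gamma<1/\sqrt B$, the stated rate $\tilde O(T^{1-1/\nu})$ is $o(\sqrt T)$, and it cannot hold. The same goes for the simple regret rate derived from it. Indeed, our lower bounds allow truncated observations, and truncating at depth $\log_BT$ changes the expected regret per play by only $\tilde O(T^{-1/\nu})$. The stated bound depends logarithmically on its failure probability, so it would also hold in expectation, contradicting Theorem 2.

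The step that fails is the estimate $\tilde O(T^{1-2/\nu})$ for the maximum information gain. Spreading the plays evenly over one path below each node at depth $k$ gains at least

$$\tfrac12B^k\log\big(1+\sigma^{-2}\gamma^{2k}\lfloor TB^{-k}\rfloor\big).$$

For the best $k$ this is of order $T^{1-2/(\nu+2)}$.

### 5.2 Simple and cumulative regret

Both Bubeck and Munos (2010) and Dorard and Shawe-Taylor (2010) bound the simple regret by way of the cumulative regret. In the present model this preserves the rate in $T$. However, for $T\ge e^{\nu/6}$,

$$\frac{R_T^*/T}{r_T^*}\approx e^{(\frac34\log2-\frac54\log\frac32)\nu}=e^{0.0130\ldots\,\nu}.$$

The two objectives price a test differently. At depth $k$, a test uses about $\gamma^{-2k}$ plays but adds only about $\gamma^{-k}$ to the regret. This is why the moment of order $\frac12$ appears in one formula and the moment of order 1 in the other.

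### 5.3 Conclusion and future work

We have determined the optimal regret of discounted Gaussian Process planning at every budget, up to a polynomial in the horizon. We have not identified this polynomial, and it matters at moderate horizons because the coefficients of $\nu$ in the exponents are small.

Our upper bounds are for Algorithm 1, and we do not know whether GPTS itself can be tuned to attain them. The analysis also assumes positive noise and one observation per play. The estimates of Section 3 concern only the prior, so they remain available for exact observations and for feedback on every intermediate reward.

## References

- L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2020.
- E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 1996.
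- K. B. Athreya. Discounted branching random walks. *Advances in Applied Probability*, 1985.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Bartlett, V. Gabillon, J. Healey and M. Valko. Scale-free adaptive planning for deterministic dynamics & discounted rewards. *ICML*, 2019.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Bubeck and R. Munos. Open loop optimistic planning. *COLT*, 2010.
- L. Dorard and J. Shawe-Taylor. Gaussian Process bandits for tree search: theory and application to planning in discounted MDPs. arXiv:1009.0605, 2010.
- N. Greshler, D. Ben Eli, C. Rabinovitz, G. Guetta, L. Gispan, G. Zohar and A. Tamar. A Bayesian approach to online planning. *ICML*, 2024.
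- J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- A. Legrand and P. Maillard. Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. arXiv:2402.04917, 2024.
- E. Leurent and O.-A. Maillard. Practical open-loop optimistic planning. arXiv:1904.04700, 2019.
- P. Maillard and O. Zeitouni. Slowdown in branching Brownian motion with inhomogeneous variance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2016.
- B. Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Processes and their Applications*, 2015.
- F. Olver, D. Lozier, R. Boisvert and C. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
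- R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 2009.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- Z. Wang, V. Y. F. Tan and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Transactions on Signal Processing*, 2022.
- Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
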